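# A Chord Proof of Attraction and Repulsion for the Alternate Policy Gradient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

With a biased baseline, the expected update of the alternate policy gradient estimator pulls a softmax policy towards a fixed point or pushes it away, according to whether the baseline is optimistic or pessimistic. Garg et al. (2022) proved this in two cases, using Jensen's inequality, the Cauchy–Schwarz inequality, and Hoeffding's lemma. We obtain both cases from a single chord of a convex function. The proof takes a few lines and uses only the convexity of the exponential and the bound $x\le e^{x-1}$. It also replaces "sufficiently small stepsize" by an explicit threshold that does not depend on the policy and whose constant cannot be improved.

## 1 INTRODUCTION

Policy gradient (PG) methods learn slowly once a softmax policy has put nearly all of its mass on a poor action. Garg et al. (2022) introduced the *alternate estimator* to deal with this saturation. Their main theorem explains how the baseline steers the estimator in a bandit problem. A baseline below every expected reward makes the KL-divergence from a certain fixed point $\pi^*$ grow, whatever the stepsize. A baseline above every expected reward makes it shrink, provided that the stepsize is small.

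The original proof writes the change in the divergence in terms of a log-normalizer, and then estimates this from both sides. The lower estimate combines Jensen's inequality with Cauchy–Schwarz. The upper estimate combines Hoeffding's lemma with Cauchy–Schwarz, and leaves an inequality to be solved for the stepsize.

In this article, we replace both estimates by one observation. At one particular stepsize, every term of the suitably centered normalizer is at most the corresponding probability $\pi^*(a)$. The normalizer is convex in the stepsize, so this single value settles the optimistic and the pessimistic case together.

**Contributions:** We give a short, self-contained proof of the full theorem, with an explicit stepsize threshold (Theorem 1, proved in §A.1). We then show that (1) the constant in the threshold is sharp, and (2) below the threshold the policy converges to $\pi^*$ from every initialization. The proof of Theorem 1 uses neither of these additions.

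## 2 PRELIMINARIES

A bandit problem has a finite set $\mathcal A$ of $k\ge2$ actions. Action $a$ yields a random reward $R$ with mean $r(a)$, and $r_1\le\dots\le r_k$ are these means in increasing order. At timestep $t$, the agent holds action preferences $\boldsymbol\theta^{(t)}\in\mathbb R^k$ and follows the softmax policy $\pi_t(a)\propto\exp\theta^{(t)}_a$. In particular, $\pi_t(a)>0$ for every $a$.

### Alternate Gradient Bandits

For a sampled action $A\sim\pi_t$ and a baseline $b$, the alternate estimator is $(R-b)\mathbf e_A$, where $\mathbf e_A$ is the basis vector of $A$. Following its expectation with stepsize $\alpha>0$ gives the update

$$
\theta^{(t+1)}_a=\theta^{(t)}_a+\alpha\,\pi_t(a)\big(r(a)-b\big).\tag{1}
$$

The baseline is *pessimistic* if $b<r_1$ and *optimistic* if $b>r_k$. In either case, define

$$
\kappa:=\Big(\sum_{c\in\mathcal A}\frac1{r(c)-b}\Big)^{-1},\qquad \pi^*(a):=\frac{\kappa}{r(a)-b}.\tag{2}
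$$

The constant $\kappa$ is positive for a pessimistic baseline and negative for an optimistic one. In both cases $\pi^*$ is a probability vector with positive entries. At $\pi_t=\pi^*$, Eq. 1 adds the same amount $\alpha\kappa$ to every preference, so $\pi^*$ is a fixed point of the policy update. We measure the distance to it by

$$
D_t:=D_{\mathrm{KL}}(\pi^*\,\|\,\pi_t)=\sum_a\pi^*(a)\log\frac{\pi^*(a)}{\pi_t(a)}.
$$

## 3 ATTRACTION AND REPULSION

In this section, we state the results and describe the idea behind them. The proofs are in §A.1 and §A.2.

### One Stepsize Decides Both Cases

Write $x_a:=\pi_t(a)/\pi^*(a)$. One update changes the divergence by exactly $\log Z(\alpha\kappa)$, where

$$
Z(s):=\sum_a\pi_t(a)\,e^{s(x_a-1)}.
$$

Pessimistic baselines thus correspond to $s>0$, and optimistic ones to $s<0$. The value that is easy to bound is $Z(-1)$, as the following example illustrates.

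**Example 1.** Take $\mathbf r=[1\;\,2\;\,3]^\top$, $b=4$, and $\pi_t=[0.2\;\,0.1\;\,0.7]^\top$. Then $\pi^*\approx[0.182\;\,0.273\;\,0.545]^\top$, while

$$
Z(-1)\approx0.181+0.188+0.527.
$$

Each term lies below the matching entry of $\pi^*$, and so $Z(-1)<1=Z(0)$.

The inequality $Z(-1)<Z(0)$ holds for every $\pi_t\ne\pi^*$, and convexity turns it into the theorem.

**Theorem 1 (Repulsion and attraction).** *Let $\pi_t\neq\pi^*$, and let $\pi_{t+1}$ be given by Eq. 1.*

**(1)** *If $b<r_1$, then $D_{t+1}>D_t$ for every $\alpha>0$.*

**(2)** *If $b>r_k$, then $D_{t+1}<D_t$ for every $\alpha\in(0,\bar\alpha]$, where*

$$
\bar\alpha:=\frac1{|\kappa|}=\sum_{a\in\mathcal A}\frac1{b-r(a)}.
$$

This contains Theorem 1 of Garg et al. (2022), whose second part asserts attraction for a sufficiently small stepsize. Since $\bar\alpha\ge k/(b-r_1)$, a lower bound on the expected rewards is enough to choose a valid stepsize.

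### The Threshold is Sharp and Ensures Convergence

The short argument loses little. No larger multiple of $\bar\alpha$ works for all problems, and on each individual problem $\bar\alpha$ is within a factor of two of the best policy-independent threshold.

**Proposition 1 (Sharpness).** *Let $\alpha=\lambda\bar\alpha$.*

**(1)** *For every $\lambda>1$ and $k\ge2$, there are a $k$-armed bandit, an optimistic baseline, and a softmax policy for which $D_{t+1}>D_t$.*

**(2)** *For every $\lambda>2$, every bandit, and every optimistic baseline, $D_{t+1}>D_t$ for all $\pi_t\ne\pi^*$ sufficiently close to $\pi^*$.*

Because $\bar\alpha$ does not depend on the policy, one stepsize serves for a whole trajectory.

**Proposition 2 (Convergence).** *Fix $b>r_k$ and $\alpha\in(0,\bar\alpha]$. For every open neighborhood $U$ of $\pi^*$, the number of timesteps with $\pi_t\notin U$ is at most $C\,\bar\alpha D_0/\alpha$, where $C$ depends only on $U$ and $\pi^*$. In particular, $\pi_t\to\pi^*$ from every softmax initialization.*

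We have $D_0\le\max_a\log(1/\pi_0(a))\le\log k+\max_a\theta_a^{(0)}-\min_a\theta_a^{(0)}$. The time spent away from $\pi^*$ therefore grows at most linearly with the initial gap between the preferences.

## 4 RELATED WORKS

Three lines of work are close to this article. The first is that of Garg et al. (2022; see also Garg, 2021), to whom the theorem and the fixed point are due. Our Eq. 4 is a centered form of the identity with which their proof begins, and the two arguments differ from there on. Their proof also produces a policy-dependent sufficient condition, which in our notation reads

$$
\alpha<\bar\alpha\cdot\frac{8\sum_a\pi^*(a)(x_a-1)^2}{(\max_a x_a-\min_a x_a)^2}.
$$

This condition is not part of their theorem statement, and neither it nor ours implies the other. The fraction never exceeds $2$, since a variance is at most a quarter of the squared range. It equals $4/k$ for equal rewards and $x=(1+\epsilon,1-\epsilon,1,\dots,1)$.

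The second concerns the Hedge update (Freund and Schapire, 1997), of which Eq. 1 is an instance. The KL-divergence is a classical Lyapunov function for the related replicator dynamics (see Baez and Pollard, 2016). Avramopoulos (2018, §4.4) proved that the divergence from a fixed distribution to the Hedge iterate is convex in the stepsize, and used this to derive convergence and divergence results. Convexity in the stepsize is therefore not a new idea. One could combine it with the inequality $Z'(0)>0$, which is the Cauchy–Schwarz step of Garg et al., but this gives attraction only for an unspecified, policy-dependent range of stepsizes. Our contribution is the termwise bound at $s=-1$. It removes the derivative, the quadratic inequality, and the passage to small stepsizes, and it supplies the threshold. The device of applying $x\le e^{x-1}$ to ratios with mean one goes back to Pólya's proof of the AM–GM inequality (see Steele, 2004, Chapter 2).

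The third concerns routing games. With an optimistic baseline, Eq. 1 is Hedge on parallel links with linear costs, which Chotibut et al. (2019) showed can become chaotic. For two links, their formula for the derivative of the update at the fixed point becomes $1-\alpha/\bar\alpha$ in our notation. The scale $\bar\alpha$ and the instability beyond $2\bar\alpha$ thus already appear in their work, and Proposition 1(2) is a KL version of that instability for $k$ actions.

## 5 CONCLUSIONS

Attraction and repulsion for the alternate estimator follow from one fact: a convex function lies below its chord between the endpoints, and above the extended chord outside them. Placing the endpoints at $-1$ and $0$ proves both statements and gives an explicit range of stepsizes.

**Limitations and Future Work:** Like the original theorem, our results concern the expected update in a bandit problem with a given baseline. They do not cover sampled updates or MDPs. We have also not determined where in $[\bar\alpha,2\bar\alpha]$ the best threshold for a given problem lies.

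## A Analysis of the Expected Update

### A.1 PROOFS: One Stepsize Decides Both Cases

**Theorem 1 (restated).** *Let $\pi_t\ne\pi^*$. If $b<r_1$ and $\alpha>0$, then $D_{t+1}>D_t$. If $b>r_k$ and $0<\alpha\le1/|\kappa|$, then $D_{t+1}<D_t$.*

*Proof.* Put $x_a:=\pi_t(a)/\pi^*(a)>0$. By Eq. 2, the update in Eq. 1 adds $\alpha\kappa x_a$ to the preference of action $a$. Subtracting $\alpha\kappa$ from all the preferences leaves the softmax unchanged, so

$$
\pi_{t+1}(a)=\frac{\pi_t(a)\,e^{\alpha\kappa(x_a-1)}}{Z(\alpha\kappa)},\qquad\text{where } Z(s):=\sum_c\pi_t(c)\,e^{s(x_c-1)}.\tag{3}
$$

Since $\sum_a\pi^*(a)(x_a-1)=\sum_a\big(\pi_t(a)-\pi^*(a)\big)=0$, this gives

$$
D_{t+1}-D_t=\sum_a\pi^*(a)\log\frac{\pi_t(a)}{\pi_{t+1}(a)}=\log Z(\alpha\kappa).\tag{4}
$$

Now $e^{x-1}\ge x$, with equality only at $x=1$, and some $x_a\neq1$ because $\pi_t\ne\pi^*$. Hence

$$
Z(-1)=\sum_a\frac{\pi_t(a)}{e^{x_a-1}}<\sum_a\frac{\pi_t(a)}{x_a}=\sum_a\pi^*(a)=1=Z(0).\tag{5}
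$$

The chord of $Z$ over $[-1,0]$ therefore has slope $\delta:=1-Z(-1)>0$. As a positive combination of exponentials, $Z$ is convex, so

$$
Z(s)\ge1+s\delta>1\quad\text{for } s>0,\qquad\qquad Z(s)\le1+s\delta<1\quad\text{for } -1\le s<0.\tag{6}
$$

In the pessimistic case $\alpha\kappa>0$, and in the optimistic case $-1\le\alpha\kappa<0$. Eq. 4 now gives both claims. ∎

### A.2 PROOFS: The Threshold is Sharp and Ensures Convergence

*Proof of Proposition 1.* Here $\alpha\kappa=-\lambda$, so by Eq. 4 it suffices to show that $Z(-\lambda)>1$.

**Part 1 ($\lambda>1$):** Every probability vector $p$ with positive entries is the fixed point of some problem with an optimistic baseline: take $b=0$ and $r(a)=-1/p(a)$. Fix an action $c$ and a softmax policy with $\pi_t(c)=1/\lambda$. Keeping only the term of $c$ in the sum gives

$$
Z(-\lambda)>\frac1\lambda\,e^{\lambda-1/p(c)}.
$$

As $p(c)\to1$, the right side tends to $e^{\lambda-1}/\lambda>1$. So any $p$ with $p(c)$ close enough to one works.

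**Part 2 ($\lambda>2$):** We can write $Z(-\lambda)=\sum_a\pi^*(a)\phi(x_a)$ with $\phi(x):=xe^{\lambda(1-x)}$. Since $\phi''(x)=\lambda(\lambda x-2)e^{\lambda(1-x)}$, the function $\phi$ is strictly convex on $(2/\lambda,\infty)$. This interval contains $1$, so it contains every $x_a$ once $\pi_t$ is close to $\pi^*$. The $x_a$ have mean one under $\pi^*$ and are not all equal. Jensen's inequality then gives $Z(-\lambda)>\phi(1)=1$. ∎

*Proof of Proposition 2.* Regard the slope of the chord as a function of the policy:

$$
\delta(\pi)=\sum_a\pi^*(a)\big(1-x_ae^{1-x_a}\big),\qquad x_a=\pi(a)/\pi^*(a).
$$

This function is continuous on the closed simplex, zero at $\pi^*$, and positive everywhere else. By compactness, there is an $m>0$, depending only on $U$ and $\pi^*$, such that $\delta\ge m$ outside $U$.

Eqs. 4 and 6, together with $\log z\le z-1$, give

$$
D_{t+1}-D_t\le-\frac{\alpha}{\bar\alpha}\,\delta(\pi_t).
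$$

This also holds when $\pi_t=\pi^*$, where both sides vanish. Summing over $t$ and using $D_t\ge0$, we obtain $\sum_{t\ge0}\delta(\pi_t)\le\bar\alpha D_0/\alpha$. Each timestep with $\pi_t\notin U$ contributes at least $m$ to this sum, which proves the bound with $C=1/m$. Since $U$ was arbitrary, $\pi_t\to\pi^*$. ∎
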